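# Trading Examples for Time in the Explicit Optimization of Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Margin bounds show that few examples suffice to compete with the best margin cost of a convex combination of $n$ base classifiers. They do not say how much computation this takes. We show that the logarithms of the running time and of the sample size $m$ trade against each other. For the sigmoid cost of width $\theta$ and excess error $\epsilon\le\theta$, put $\Lambda=\theta^{-1}\ln(1/\epsilon)$. For every $m$ from a polynomial in $\epsilon^{-1}\ln n$ up to $e^{c\Lambda}$, we give an algorithm that runs in time $\exp(O(\Lambda^2\ln n/\ln m))$. When $n\ge\Lambda^4$, this exponent is optimal up to a constant among statistical query algorithms of tolerance $m^{-1/2}$, whatever classifier they output. The same curve holds for the margin error, up to a factor $\ln^2(1/\epsilon)$, when $m\le e^{c/\theta}$ and $\epsilon\le 1/(160\sqrt{\ln m})$. We also determine the tradeoff for every bounded upper semicontinuous cost, as $n\to\infty$, among boosting algorithms that make at most $\sqrt n$ searches over $N$-tuples of base classifiers. It is governed by the degree of a polynomial lying below the cost.

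**Keywords:** voting methods, margin cost functions, boosting, statistical queries, time–sample tradeoffs

## 1. Introduction

A voting method predicts with the sign of a function $f$ from $\mathrm{co}(H)$, the convex hull of a set $H$ of $n\ge2$ classifiers $h:X\to\{-1,1\}$. The *margin* of $f$ on an example $(x,y)$ is $yf(x)$, and its *margin error* is $\Pr[yf(x)\le\theta]$. Schapire et al. (1998) showed that roughly $\ln n/\theta^2$ examples suffice for the margin error on the sample to bound the true error. Bounds of this form are now tight (Larsen & Schalburg, 2025).

Mason, Bartlett and Baxter (2000) extended the analysis to other costs of the margin. Write $Q_{N,\alpha}$ for the law of the average of $N$ independent signs of mean $\alpha$.

**Theorem 1** (Mason et al., 2000). *Suppose that $\Psi$ takes values in an interval of length $B$, and that $\mathbf 1[\alpha\le0]\le \mathbf E_{Z\sim Q_{N,\alpha}}\Psi(Z)\le C(\alpha)$ on $[-1,1]$. With probability at least $1-\delta$ over $m$ independent examples, the error of each $f\in\mathrm{co}(H)$ exceeds the sample average of $C(yf(x))$ by at most*
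$$B\sqrt{\frac{N\ln n+\ln(N(N+1)/\delta)}{2m}}.$$

They proposed to minimize such costs explicitly. Since this is NP-hard, they used a heuristic, DOOM, to reweight the classifiers found by AdaBoost. They asked for algorithms that also choose the base classifiers. We study the question behind that request: how much computation is needed to predict as well as the best margin cost promises?

Two algorithms are known. Enumerating committees of $\tilde O(1/\theta^2)$ base classifiers uses polynomially many examples and time $n^{\tilde O(1/\theta^2)}$. Under Gap-ETH this time is essentially necessary if the output must be a vote over $H$ (Diakonikolas, Kane, & Manurangsi, 2020). Polynomial regression (Kalai et al., 2008) takes time $n^{\tilde O(1/\theta)}$, but its sample bound is exponential in $1/\theta$.

Euclidean margins have the same pair of algorithms (Ben-David & Simon, 2000; Shalev-Shwartz, Shamir, & Sridharan, 2011). Shalev-Shwartz, Shamir and Tromer (2012) presented that pair as a case in which more data seems to reduce training time. To our knowledge, it was not known whether the faster algorithm needs its extra examples, or what can be done between the two extremes.

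We answer both questions for statistical query algorithms. Up to logarithmic factors, the two algorithms are the ends of the curve
$$\ln(\text{time})\cdot\ln(\text{examples})\;\approx\;\frac{\ln n}{\theta^2}.\tag{1}$$
Every point of this curve is achievable, and for small excess error and large $n$ no statistical query algorithm does better. For example, with $\exp(\theta^{-a})$ examples, $0<a<1$, the optimal time is $n^{\tilde\Theta(\theta^{a-2})}$. With polynomially many examples, enumeration is nearly optimal even if the output may be any classifier.

The algorithm comes from the parameter $B$ in Theorem 1, which Mason et al. hold constant. If $B$ is allowed to be exponentially large, a committee far too small to imitate the vote can still give an unbiased estimate of a steep function of its margin. The search then takes time $n^N$, and the sample size grows as $B^2$.

Section 2 states the results and relates $N$ to $B$. Section 3 gives the algorithm. Section 4 proves the statistical query lower bound, and also treats Euclidean margins and unrestricted algorithms. Section 5 proves a converse for boosting with a general cost. The well-known limitations of Long and Servedio (2010) and Ben-David et al. (2012) concern convex costs, whereas this converse allows any objective. Section 6 lists what remains open.

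## 2. Theory

A *cost function* is a measurable map $C:[-1,1]\to[0,A]$, where $A\ge1$.

**Definition 2.** An algorithm *attains $C$ within $\epsilon$* if, for every distribution $P$ on $X\times\{-1,1\}$, the expected error of its output is at most
$$\inf_{f\in\mathrm{co}(H)}\mathbf E_P\,C(yf(x))+\epsilon.$$
The *degree* $D(C,\epsilon)$ is the least degree of an odd polynomial $p$ with
$$\frac{1-p(\alpha)}2\le C(\alpha)+\epsilon\qquad\text{for all }\alpha\in[-1,1].\tag{2}$$
The zero polynomial has degree $0$, and $D(C,\epsilon)=\infty$ if no such $p$ exists.

For $\epsilon\le1/2$, condition (2) gives $p\ge-2A$. Since $p$ is odd, $|p|\le2A$ on $[-1,1]$.

Our main examples are the margin error $\mathbf 1[\alpha\le\theta]$ and the *sigmoid cost* $1/(1+e^{\alpha/\theta})$. The lower bounds in Theorems 3 and 4 use the *coordinate class*, which consists of the $n$ decision stumps $x\mapsto x_i$ on $\{-1,1\}^n$.

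A *statistical query algorithm* of tolerance $\tau$ (Kearns, 1998) submits functions $\phi:X\times\{-1,1\}\to[-1,1]$ and receives arbitrary numbers within $\tau$ of $\mathbf E_P\phi$. It may be adaptive and randomized, and it may output any classifier. Tolerance $m^{-1/2}$ is the accuracy that $m$ examples provide. Running time counts arithmetic operations and evaluations of base classifiers.

**Theorem 3.** *There is an absolute constant $c>0$ for which the following holds. Let $0<\theta,\epsilon\le c$, let $\Lambda=\theta^{-1}\ln(1/\epsilon)$, and let*
$$\Big(\frac{\ln n}{c\,\theta\epsilon}\Big)^{12}\le m\le e^{c\Lambda}.$$

*(a) Suppose $\epsilon\le\theta$. For every $H$, the sigmoid cost can be attained within $\epsilon$ in time*
$$\exp\big(O(\Lambda^2\ln n/\ln m)\big),$$
*either from $m$ examples or from statistical queries of tolerance $m^{-1/2}$. For the coordinate class with $n\ge\Lambda^4$, every statistical query algorithm of that tolerance needs $\exp(\Omega(\Lambda^2\ln n/\ln m))$ queries.*

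*(b) The margin error can be attained within $\epsilon$ with the same resources, without the assumption $\epsilon\le\theta$. For the coordinate class with $n\ge\theta^{-4}$, $m\le e^{c/\theta}$ and $\epsilon\le1/(160\sqrt{\ln m})$, every statistical query algorithm of tolerance $m^{-1/2}$ needs $\exp(\Omega(\theta^{-2}\ln n/\ln m))$ queries.*

The exponents in (a) match up to a constant. At the largest permitted $\epsilon$, those in (b) differ by a factor $O((\ln\ln m)^2)$.

For boosting we can treat general costs. An *$N$-booster* sees the $m$ training labels and reaches $H$ through calls. In each call it specifies a real score for every $N$-tuple of base classifiers, with repetitions allowed. The score may depend in any way on the indices of the tuple, its predictions on the sample, the labels, earlier answers and private randomness. The call returns the highest-scoring tuple and its predictions, with ties broken by a fixed order. The output is any function of the returned classifiers.

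AdaBoost followed by DOOM is a 1-booster. So is greedy gradient boosting of any cost, convex or not.

**Theorem 4.** *Let $C:[-1,1]\to[0,A]$ be a cost function, $0<\epsilon\le1/8$ and $N\ge1$.*

*(a) If $N\ge D=D(C,\epsilon)$, then for every $H$ some $N$-booster with $m$ examples and $m$ calls attains $C$ within*
$$\epsilon+8AN\,e^{3D^2/N}\sqrt{\frac{\ln n}{m}}.$$

*(b) Suppose that $C$ is upper semicontinuous and $D=D(C,4\epsilon)\ge1$. For each $n$, consider an $N$-booster for the coordinate class that makes at most $\sqrt n$ calls. Assume that*
$$N<D\qquad\text{or}\qquad m\le\frac{\epsilon^3}{2A(N+1)^3}\,e^{D^2/(N+1)}\ln n .$$
*Then for all large $n$ there is a distribution on which some vote has expected cost at most $1/2-2\epsilon$, while the booster has expected error at least $1/2-o(1)$ as $n\to\infty$.*

Thus tuples of size $D$ are necessary and sufficient, up to a constant change in $\epsilon$. For $N\ge D$, the sample size is $e^{\Theta(D^2/N)}\ln n$, up to a factor polynomial in $AN/\epsilon$.

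As an example, take $C=50\cdot\mathbf 1[\alpha\le\theta]$ and $\epsilon=1/16$. Lemma 6 below gives $D=\Theta(1/\theta)$. Even if some vote has margin error below one percent, a booster needs $N=\Omega(1/\theta)$ to beat random guessing by a constant. With $\mathrm{poly}(1/\theta)\ln n$ examples it needs $N=\Omega(\theta^{-2}/\ln(1/\theta))$.

Both halves of Theorem 4 rest on one identity. Its eigenvalues are those of the Bernstein–Durrmeyer operator (Derriennic, 1981). Closely related tradeoffs between degree and weight appear in Bogdanov et al. (2019) and Huang and Viola (2022).

Write $p_\Psi(\alpha)=\mathbf E_{Z\sim Q_{N,\alpha}}\Psi(Z)$. The map $\Psi\mapsto p_\Psi$ is a bijection from functions on the $N+1$ values of $Z$ to polynomials of degree at most $N$, and it sends odd functions to odd polynomials. Let $\ell_j$ be the Legendre polynomials, orthonormal for the uniform distribution on $[-1,1]$. Each $\ell_j$ has the parity of $j$, and $|\ell_j|\le\sqrt{2j+1}$ on $[-1,1]$.

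**Lemma 5.** *If $p_\Psi=\sum_{j\le N}c_j\ell_j$, then*
$$\frac1{N+1}\sum_z\Psi(z)^2=\sum_{j\le N}\frac{c_j^2}{\lambda_j},\qquad\text{where }\lambda_j=\prod_{i=1}^j\frac{N+1-i}{N+1+i}.$$
*The $\lambda_j$ decrease, and $e^{-6j^2/N}\le\lambda_j\le e^{-j^2/(N+1)}$.*

**Proof:** Let $\alpha$ be uniform and $Z\sim Q_{N,\alpha}$. Then $Z$ is uniform on its $N+1$ values. The operator $\mathcal Q\Psi=p_\Psi$ is conditional expectation given $\alpha$, and its adjoint $\mathcal Q^*$ is conditional expectation given $Z$.

Put $u=(1+\alpha)/2$, and let $k$ be the number of positive signs. Given $k$, the variable $u$ has a beta distribution, so
$$\mathbf E[u^j\mid k]=\frac{(k+1)\cdots(k+j)}{(N+2)\cdots(N+j+1)}.$$
Given $u$, the expectation of the numerator is a polynomial of degree $j$ with leading coefficient $N(N-1)\cdots(N-j+1)$. Hence $\mathcal Q\mathcal Q^*$ is triangular on polynomials, with diagonal entries $\lambda_j$. It is also self-adjoint, so $\mathcal Q\mathcal Q^*\ell_j=\lambda_j\ell_j$. Therefore $\Psi=\mathcal Q^*\sum_jc_j\ell_j/\lambda_j$, and the identity follows by taking norms.

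The upper bound on $\lambda_j$ follows from $(1-t)/(1+t)\le e^{-2t}$. For $j\le N/2$ we have $1/\lambda_j\le\prod_{i\le j}(1+4i/N)\le e^{4j^2/N}$. For $j>N/2$ we have $1/\lambda_j\le1/\lambda_N=\binom{2N+1}{N}\le4^N\le e^{6j^2/N}$. ∎

## 3. Algorithm

The algorithm replaces the cost by a polynomial, writes that polynomial as an average over committees, and boosts the committees.

### 3.1. Polynomials below the cost function

The following estimates are classical in substance. Birnbaum and Shalev-Shwartz (2012) use estimates like (i) to trade accuracy for time.

**Lemma 6.** *Let $0<\theta<1$ and $0<\epsilon\le1/4$.*

*(i) For $A\ge2$, the cost $A\cdot\mathbf 1[\alpha\le\theta]$ has $D(C,0)=O(1+1/(A\theta))$.*

*(ii) The margin error has $D(C,\epsilon)=O(\theta^{-1}\ln(1/\epsilon))$.*

*(iii) The sigmoid cost has $D(C,\epsilon)=O(\theta^{-1}\ln(1/(\theta\epsilon)))$.*

*(iv) If $C\le A$, and $C\le1/8$ on $(\theta,1]$, then $D(C,1/4)\ge1/(4\pi A\theta)$.*

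**Proof:** For odd $k$ let $T_k$ be the Chebyshev polynomial, and put $r_k(\alpha)=\int_0^\alpha(T_k(u)/u)^2\,du$. This is an odd increasing polynomial of degree $2k-1$. Since $|T_k(\sin\varphi)|=|\sin k\varphi|$, the integrand is at most $\min(k^2,u^{-2})$, and it is at least $4k^2/\pi^2$ on $(0,1/k]$. Treating $k\theta\le1$ and $k\theta>1$ separately gives
$$r_k(1)/r_k(\theta)\le1+5/(k\theta).$$

For (i), take $p=r_k/r_k(\theta)$ with $k\ge5/(2(A-1)\theta)$.

For (ii), take $k\ge5/\theta$, so that $r_k/r_k(1)$ maps $[\theta,1]$ into $[1/2,1]$. Compose it with $u\mapsto\mathbf E_{Z\sim Q_{j,u}}\operatorname{sign}(Z)$, where $j\ge8\ln(1/\epsilon)$ is odd. The result is odd and bounded by $1$, and Hoeffding's inequality gives (2).

For (iii), note that $1-2C(\alpha)=\tanh(\alpha/2\theta)$. This function is analytic and bounded by $1$ for $|\mathrm{Im}\,\alpha|\le\theta$, a strip containing the Bernstein ellipse of parameter $1+\theta$. Its Chebyshev series, cut at degree $D$, is odd and has uniform error at most $2(1+\theta)^{-D}/\theta$ (Trefethen, 2013, Theorem 8.2).

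For (iv), condition (2) forces $p(\theta)\ge1/4$, while $p(0)=0$ and $|p|\le2A$. Bernstein's inequality for the trigonometric polynomial $p(\sin\varphi)$ gives $1/4\le2AD\arcsin\theta\le\pi AD\theta$. ∎

The piecewise linear cost used by DOOM lies between $\mathbf 1[\alpha\le\theta/10]$ and $1.2$, and is at most $0.1$ on $(\theta,1]$. Its degree is therefore $\Theta(1/\theta)$ for each fixed $\epsilon\le1/4$.

### 3.2. Boosting committees

Let $p$ satisfy (2) with degree $D\le N$, and write $p=p_\Psi$. The $N+1$ values of $\Psi$ do not depend on the data. By Lemma 5,
$$|\Psi|\le B:=2A\sqrt{N+1}\;e^{3D^2/N}.$$
Let $G$ consist of the at most $n^N$ functions $\Psi\big(\frac1N\sum_{j=1}^Nh_j\big)$ with $h_j\in H$. Write $\mathbf E_S$ for the sample average.

1. Set $w_1(x,y)=0$.
2. For $t=1,\dots,m$, choose $g_t\in G$ to maximize $\mathbf E_S[w_t(x,y)\,y\,g(x)]$. Let $w_{t+1}(x,y)$ be the point of $[0,1]$ nearest to
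$$w_t(x,y)+\frac{1-yg_t(x)}{(1+B)\sqrt m}.$$
3. Put $F=\frac1m\sum_tg_t$, draw $b$ uniformly from $[-1,1]$, and output $\operatorname{sign}(F-b)$.

Step 2 is online gradient ascent (Zinkevich, 2003) on the example weights, and makes one call per round. The random threshold is as in Kalai et al. (2008).

**Proof of Theorem 4(a):** Put $R_P(F)=\frac12\mathbf E_P(1-yF(x))_+$, and define $R_S$ likewise. Averaged over $b$, the error of the output is at most $R_P(F)$.

Fix $f\in\mathrm{co}(H)$. Drawing $h_1,\dots,h_N$ independently according to the weights of $f$ shows that $F^*=p(f)$ belongs to $\mathrm{co}(G)$. Since $p$ is odd and $C\ge0$, condition (2) gives
$$R_P(F^*)\le\mathbf E_PC(yf(x))+\epsilon .$$

Fix $(x,y)$, and put $a_t=1-yg_t(x)$ and $\eta=1/((1+B)\sqrt m)$. For any $w\in[0,1]$,
$$(w_{t+1}-w)^2\le(w_t-w)^2+2\eta a_t(w_t-w)+\eta^2(1+B)^2 .$$
Summing over $t$ and maximizing over $w$ gives
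$$(1-yF(x))_+\le\frac1m\sum_tw_ta_t+\frac{1+B}{\sqrt m}.$$
By the choice of $g_t$, we have $\mathbf E_S[w_ta_t]\le\mathbf E_S[w_t(1-yF^*)]\le2R_S(F^*)$. Hence
$$R_S(F)\le R_S(F^*)+\frac{1+B}{2\sqrt m}.\tag{3}$$

The Rademacher complexity of $\mathrm{co}(G)$ is at most $B\sqrt{2N\ln n/m}$, and the loss is $\frac12$-Lipschitz. By symmetrization and contraction (Mohri, Rostamizadeh, & Talwalkar, 2018), the expectation of $\sup_{\mathrm{co}(G)}(R_P-R_S)$ is at most the same quantity. Taking expectations in (3),
$$\mathbf E\,R_P(F)-R_P(F^*)\le2B\sqrt{\frac{2N\ln n}{m}}\le8AN\,e^{3D^2/N}\sqrt{\frac{\ln n}{m}}.\qquad∎$$

The algorithm also runs on statistical queries, because each $w_t$ is an explicit function of $(x,y)$. In each round, query $w_tyg/B$ for every $g\in G$ with tolerance $m^{-1/2}$. The selected $g_t$ is within $2B/\sqrt m$ of optimal under $P$. So (3) holds for $R_P$ with an extra term $B/\sqrt m$, and the final bound is unchanged.

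**Proof of the upper bounds in Theorem 3:** Here $A=1$, and Lemma 6 gives $D=D(C,\epsilon/2)=O(\Lambda)$. Take
$$N=\big\lceil\max(D,\,12D^2/\ln m)\big\rceil .$$
Then $e^{3D^2/N}\le m^{1/4}$, so the excess error is at most $\epsilon/2+8Nm^{-1/4}\sqrt{\ln n}$. Since $N=O((\theta\epsilon)^{-2})$, the lower limit on $m$ makes this at most $\epsilon$ when $c$ is small.

The running time is $O(m^2Nn^N)$. As $\ln m\le\Lambda$, both $N$ and $\ln m$ are $O(\Lambda^2/\ln m)$. ∎

## 4. Lower bounds for statistical queries

We let the label oscillate as a function of a hidden vote on $K$ attributes. Faster oscillation hides the vote from larger samples, but it must stay slow enough for a cost of width $\theta$ to detect. Balancing these two requirements produces (1).

Periodic labels have been used for hardness before (Song et al., 2017; Tiegel, 2023). The counting argument follows Blum et al. (1994) and Szörényi (2009).

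### 4.1. The hard distributions

Let $m\ge7$, $\tau=m^{-1/2}$ and $L=2\ln(2m)$, so that $L\ge5$. Let $K\ge2L$ be odd, and put $\omega=\sqrt{L/K}\le\pi/4$. For a set $I$ of $K$ coordinates write $s_I=\sum_{i\in I}x_i$. Under $P_I$, the point $x$ is uniform on $\{-1,1\}^n$ and
$$\mathbf E[y\mid x]=\eta_I(x):=\sin(\omega s_I).$$
We shall use $\mathbf E\cos(vs_I)=\cos^Kv$ and $\cos^K\omega\le e^{-L/2}=\tau^2/2$.

**Lemma 7.** *Under $P_I$, the vote $f=s_I/K$ has expected sigmoid cost at most*
$$\frac12-\frac{e^{-\pi\theta\sqrt{KL}}}{20\sqrt L},$$
*and margin error at most $\frac12-\frac1{20\sqrt L}+2\theta\sqrt K$.*

**Proof:** Write $s=s_I$. For $b>0$ we have the sine transform
$$\tanh\frac{s}{2b}=\int_0^\infty\sin(vs)\rho(v)\,dv,\qquad\rho(v)=\frac{2b}{\sinh(\pi bv)}.$$
Thus $\mathbf E[y\tanh(s/2b)]=\int_0^\infty\kappa\rho$, where
$$\kappa(v)=\mathbf E[\sin(\omega s)\sin(vs)]=\tfrac12\big(\cos^K(v-\omega)-\cos^K(v+\omega)\big).$$
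Since $K$ is odd, $\kappa\ge0$ on $[0,\pi]$ and $\kappa(v+\pi)=-\kappa(v)$. Since $\rho$ decreases, the alternating series bound gives
$$\int_0^\infty\kappa\rho\ge\int_0^\pi\kappa(v)\big(\rho(v)-\rho(v+\pi)\big)\,dv .$$

Keep only the interval $[\omega-K^{-1/2},\omega]$. On it, $\cos^K(v-\omega)\ge(1-\frac1{2K})^K\ge\frac12$ and $\cos^K(v+\omega)\le e^{-L/2}$, so $\kappa\ge1/5$. Convexity of $\sinh$ gives $\rho(v+\pi)\le\rho(v)\,v/(v+\pi)\le\rho(v)/5$. Using $\sinh t\le te^t$, we obtain
$$\mathbf E\Big[y\tanh\frac s{2b}\Big]\ge\frac{4\rho(\omega)}{25\sqrt K}\ge\frac{e^{-\pi b\omega}}{10\sqrt L}.$$

The first claim is the case $b=\theta K$. Letting $b\to0$ gives $\Pr[ys<0]\le\frac12-\frac1{20\sqrt L}$. There are at most $2\theta K$ odd integers in $[-\theta K,\theta K]$, and $s$ takes each with probability at most $K^{-1/2}$. This gives the second claim. ∎

**Lemma 8.** *Suppose a statistical query algorithm of tolerance $\tau$ makes at most $q$ queries, where $q+1\le(n/11K)^{K/2}$. Then for some $I$ and some valid answers, its expected error under $P_I$ is at least $1/2-\tau$.*

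**Proof:** The fraction of $K$-sets that meet a given one in more than $K/2$ points is at most $2^K(K/n)^{K/2}$. A greedy choice therefore yields a family $\mathcal I$ of at least $(n/4K)^{K/2}$ sets with pairwise intersections at most $K/2$. For distinct $I,I'\in\mathcal I$,
$$\mathbf E[\eta_I\eta_{I'}]=\tfrac12\cos^{|I\triangle I'|}(\omega)\big(1-\cos^{|I\cap I'|}(2\omega)\big)\le\tau^2/2 .$$

Let $|g|\le1$, and suppose that $\mathbf E[g\eta_I]>\tau$ for $r$ members of $\mathcal I$. The Cauchy–Schwarz inequality, applied to the sum of these $\eta_I$, gives $r^2\tau^2\le r+r^2\tau^2/2$, so $r\le2m$. Hence at most $4m$ members have $|\mathbf E[g\eta_I]|>\tau$.

Write each query as $\phi_0(x)+y\phi_1(x)$, with $|\phi_1|\le1$. Answer $\mathbf E\phi_0$ whenever that answer is valid. Fix the algorithm's randomness, and consider the run in which every answer is $\mathbf E\phi_0$. This run determines at most $q$ functions $\phi_1$ and one output classifier.

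For all but $4m(q+1)$ members $I$ of $\mathcal I$, this is the actual run under $P_I$, and its output has error at least $(1-\tau)/2$. Since $4m^{3/2}\le e^L\le e^{K/2}$ and $4e<11$, the exceptions form a fraction at most $\tau$ of $\mathcal I$. Averaging over $I$ and the randomness gives expected error at least $(1-\tau)^2/2\ge1/2-\tau$. ∎

### 4.2. The tradeoff

**Proof of the lower bounds in Theorem 3:** The lower limit on $m$ gives $\tau<\epsilon$. Also $L\le4\ln m$.

For (a), let $K$ be the largest odd integer not exceeding $\Lambda^2/(1000L)$. For small $c$, the condition $\ln m\le c\Lambda$ gives $K\ge2L$ and $K=\Omega(\Lambda^2/\ln m)$. By Lemma 7, some vote has cost at most $\frac12-\epsilon^{1/10}/(20\sqrt L)$. As $L\le\Lambda\le\epsilon^{-1}\ln(1/\epsilon)$, this is at most $\frac12-2\epsilon$ when $c$ is small.

For (b), let $K$ be the largest odd integer not exceeding $1/(6400\,\theta^2L)$. For small $c$, the condition $\ln m\le c/\theta$ gives $K\ge2L$ and $K=\Omega(\theta^{-2}/\ln m)$. By Lemma 7, some vote has margin error at most $\frac12-1/(40\sqrt L)\le\frac12-2\epsilon$.

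In both cases, an algorithm that attains the cost within $\epsilon$ has expected error below $1/2-\tau$ under every $P_I$. In both cases $11K\le\sqrt n$. Lemma 8 then gives $q+1>n^{K/4}$. ∎

### 4.3. Euclidean margins and unrestricted algorithms

The same curve holds for halfspaces, where $x$ and $w$ are unit vectors in $\mathbb R^d$ and the benchmark is $\inf_w\Pr[y\,w\cdot x\le\gamma]$.

**Corollary 9.** *There is $c'>0$ such that the following holds for $0<\gamma,\epsilon\le c'$ and $(c'\gamma\epsilon)^{-13}\le m\le e^{c'/\gamma}$. Expected error at most the benchmark plus $\epsilon$ can be achieved from $m$ examples in time*
$$d\cdot\exp\Big(O\Big(\frac{\ln^3(1/(\gamma\epsilon))}{\gamma^2\ln m}\Big)\Big).$$
*If $\epsilon\le1/(160\sqrt{\ln m})$, then in some dimension $d\le\gamma^{-2}$ every statistical query algorithm of tolerance $m^{-1/2}$ needs $\exp(\Omega(\gamma^{-2}/\ln m))$ queries.*

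**Proof:** Draw $r=\lceil50/(\gamma^2\epsilon)\rceil$ standard Gaussian vectors $v_j$, and let $H$ consist of the classifiers $\pm\operatorname{sign}(v_j\cdot x)$. For fixed $w$ and $x$, the value
$$f(x)=\frac1r\sum_j(v_j\cdot w)\operatorname{sign}(v_j\cdot x)$$
has mean $\sqrt{2/\pi}\,w\cdot x$ and variance at most $1/r$. By Chebyshev's inequality, it deviates from its mean by $\gamma/4$ with probability at most $16/(\gamma^2r)$. Likewise, the absolute weights sum to at most $1$, so that $f\in\mathrm{co}(H)$, except with probability $9/r$.

The best margin error of a vote at $\theta=\gamma/2$ therefore exceeds the benchmark by at most $\epsilon/2$ in expectation. Apply Theorem 3(b) with accuracy $\epsilon/2$.

For the lower bound, repeat the proof of Theorem 3(b) with $\theta=\sqrt{44}\,\gamma$ and $d=n=44K$. The unit vectors $x/\sqrt n$ and $\mathbf 1_I/\sqrt K$ have inner product $s_I/(\sqrt{44}\,K)$. Lemma 8 gives $q+1>2^K$. ∎

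For algorithms outside the statistical query model we have a reduction, in the manner of Daniely, Linial and Shalev-Shwartz (2013) and Daniely (2016).

A *noisy $k$-XOR equation* for $\sigma\in\{-1,1\}^d$ is a pair $(u,y)$. The vector $u\in\{-1,0,1\}^d$ is uniform among those with $k$ nonzero entries. The label $y$ is $\prod_{u_i\ne0}u_i\sigma_i$, flipped with probability $1/4$. A *test* distinguishes such equations from ones with independent uniform labels, with probability at least $2/3$.

**Proposition 10.** *Let $d\ge2$ be a power of two and let $k\le d$ be odd. There are a class of $\mathrm{poly}(d)$ decision stumps and a margin $\theta$, with $\theta^{-2}=O(dk\ln d)$, that have the following property. Any algorithm attaining the margin error within $1/(32\sqrt k)$ from $m$ examples yields a test that uses $O(km)$ equations and $O(k)$ runs of the algorithm.*

**Proof:** The correlation between the majority and the parity of $k$ signs has magnitude $2^{1-k}\binom{k-1}{(k-1)/2}\ge1/(2\sqrt k)$. So one of $\pm\operatorname{sign}(\sigma\cdot u)$ has error at most $\frac12-\frac1{8\sqrt k}$.

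Let $W$ be the $d\times d$ Hadamard matrix, and use the entries of $Wu$ as attributes. Put $r=\lceil(2k\ln(32d\sqrt k))^{1/2}\rceil$. By Hoeffding's inequality, all attributes lie in $[-r,r]$ except with probability $1/(16\sqrt k)$.

For an integer $a\in[-r,r]$, the number $a/r$ is the average of $\operatorname{sign}(a-t)$ over the $2r$ half-integers $t\in[-r,r]$. Take these stumps and their negations, on each attribute. Outside the exceptional event, some vote equals
$$\pm\frac{W\sigma\cdot Wu}{r\|W\sigma\|_1}=\pm\frac{d\,\sigma\cdot u}{r\|W\sigma\|_1}.$$
Since $\|W\sigma\|_1\le d^{3/2}$ and $|\sigma\cdot u|\ge1$, this vote has margin error at most $\frac12-\frac1{16\sqrt k}$ at $\theta=1/(2r\sqrt d)$.

The algorithm therefore predicts a fresh label with probability at least $\frac12+\frac1{32\sqrt k}$. For independent labels the probability is $\frac12$. The two cases are separated by $O(k)$ independent repetitions. ∎

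Known algorithms for random $k$-XOR use about $d(d/\ell)^{k/2-1}$ equations to run in time $\exp(\tilde O(\ell))$ (Raghavendra, Rao, & Schramm, 2017). This suggests the assumption that, for $\ln d\le k\le\sqrt d$, a test with $O(k2^k)$ equations needs time $\exp(d^{1-o(1)})$. Under that unproved assumption, every learner with $m=2^k$ examples needs time $\exp((\theta^{-2}/\ln m)^{1-o(1)})$ on these problems, in agreement with (1).

## 5. Lower bounds for boosting

In Section 4 even the best vote has cost close to $1/2$. For boosters, the tradeoff persists at constant accuracy and low noise. We hide one useful block of attributes among many decoy blocks. A call can compare only $N$ attributes of a block at a time, and these look almost the same in both kinds of block.

An earlier black-box lower bound for noisy boosting uses an adversarial weak learner (Diakonikolas et al., 2021). Here every call is answered optimally.

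**Proof of Theorem 4(b):** For a distribution $\mu$ on $[-1,1]$, let $\nu$ be the law of $Z$ when $\alpha\sim\mu$ and $Z\sim Q_{N,\alpha}$. Put
$$\Delta=\tfrac12\sum_z|\nu(z)-\nu(-z)|=\max\{\mathbf E_\mu p_\Psi:\ \Psi\text{ odd},\ |\Psi|\le1\}.$$

*A margin distribution with small cost and small $\Delta$.* Suppose first that $N\ge D$, and put
$$B=\frac{2\epsilon}{N+1}\,e^{D^2/(2(N+1))}.$$
We claim that no odd $\Psi$ with $|\Psi|\le B$ satisfies $(1-p_\Psi)/2\le C+3\epsilon$ everywhere. By Lemma 5 and the Cauchy–Schwarz inequality, deleting the Legendre terms of degree at least $D$ changes $p_\Psi$ by at most
$$\sum_{j=D}^N|c_j|\sqrt{2j+1}\le B\sqrt{\lambda_D}\,(N+1)\le2\epsilon .$$
The remaining odd polynomial would contradict the definition of $D=D(C,4\epsilon)$.

The set of such $\Psi$ is compact, so finitely many values of $\alpha$ witness all the failures. The minimax theorem gives a distribution $\mu$ on these values with $\mathbf E_\mu C+B\Delta/2\le\frac12-3\epsilon$. In particular, $\mathbf E_\mu C\le\frac12-3\epsilon$ and $\Delta\le1/B$.

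Now suppose $N<D$. The inequalities $p(\alpha)\ge1-2C(\alpha)-6\epsilon$ have no common solution among odd polynomials of degree at most $N$. Those at $N+1$ distinct points and their negatives confine $p$ to a compact set, so some finite subsystem has no solution. Farkas' lemma gives $\mu$ with $\mathbf E_\mu C\le\frac12-3\epsilon$ and $\Delta=0$.

*Smoothing.* Mix the uniform distribution on $[-1,1]$ into $\mu$ with weight $\beta=\epsilon/(2A)$, and keep the same notation. Now $\mathbf E_\mu C\le\frac12-\frac52\epsilon$, the value of $\Delta$ has not increased, and $\nu\ge\beta/(N+1)$ everywhere. With $\bar\nu(z)=(\nu(z)+\nu(-z))/2$, we have
$$\chi^2:=\sum_z\frac{(\nu(z)-\bar\nu(z))^2}{\bar\nu(z)}\le\frac{(N+1)\Delta^2}{\beta}.$$
Either hypothesis of the theorem now gives
$$(1+\chi^2)^m\le n^{1/4}.\tag{4}$$

*The distributions.* The label $y$ is uniform. A *useful block* of $K$ attributes is generated by drawing $\alpha\sim\mu$ and letting the $yx_i$ be independent signs of mean $\alpha$. By the law of large numbers, upper semicontinuity and Fatou's lemma, we can fix $K\ge N$ so that the uniform vote on this block has expected cost at most $\frac12-2\epsilon$. This $K$ does not depend on $n$.

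A *decoy block* is generated in the same way, with its own independent uniform sign in place of $y$. Split the attributes into $M=\lfloor n/K\rfloor$ blocks, and set any remaining attributes to $1$. Under $P_0$ all blocks are independent decoys. Under $P_J$, block $J$ is useful and the others are independent decoys.

*The booster misses the useful block.* The booster receives at most $N\sqrt n$ attributes. So there is a block $J$ from which, under $P_0$, it receives an attribute with probability at most $N\sqrt n/M$.

Define the *restricted run* by answering each call with the best tuple that avoids block $J$. For an $N$-subset $I$ of block $J$, let $E_I$ be the event that some answer in the restricted run is beaten by a tuple whose attributes from block $J$ all lie in $I$. By induction on the calls, the true run avoids block $J$ if and only if no $E_I$ occurs. Hence $P_0(E_I)\le N\sqrt n/M$.

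The event $E_I$ depends only on the booster's randomness, the labels, the attributes outside block $J$, and the attributes in $I$. For each example, the likelihood ratio of these data under $P_J$ and $P_0$ is $\nu(Z)/\bar\nu(Z)$, where $Z=\frac1N\sum_{i\in I}yx_i$. Its second moment under $P_0$ is $1+\chi^2$. By the Cauchy–Schwarz inequality and (4),
$$P_J(E_I)\le\sqrt{P_0(E_I)\,(1+\chi^2)^m}=O(n^{-1/8}).$$

There are $\binom KN$ sets $I$, a number independent of $n$. So under $P_J$, with probability $1-o(1)$, the output does not depend on block $J$. Its prediction on a fresh example is then independent of the label, and its error is exactly $1/2$. ∎

## 6. Conclusions

The two parameters in the bound of Mason et al. measure two resources. The committee size $N$ sets the cost of the search, and the range $B$ sets the number of examples. For a cost of degree $D$ they are linked by $N\ln B\approx D^2$. This yields an algorithm at every point of the curve (1). Under the hypotheses of Theorems 3 and 4, the tradeoff is optimal for statistical query algorithms with the sigmoid cost, and for boosters with any bounded upper semicontinuous cost.

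The lower bounds are unconditional only within these two models. For arbitrary algorithms we have only the reduction of Proposition 10. Our algorithm outputs a vote over committees, which is generally not a vote over $H$.

Two questions remain. The first is whether statistical query algorithms need the factor $\ln^2(1/\epsilon)$ for the margin error. The second is whether they can beat the curve when the excess error is a fixed constant, where Theorem 4 shows that boosters cannot.
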